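# When Feedback Matters in Context-Gated Retrieval: From Additive Steering to Boolean Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the context-gated associative memory of Choraria et al., context acts on recall through an additive bias and through a retrieval-gate feedback loop. The bias alone is the steering-vector model of in-context learning. We determine the loop gain at which feedback adds expressive power, for clamped context and query and with several memories allowed to share an answer. For $L$ answers and retrieval error $\epsilon<1/L$, the threshold is

$$\kappa_L(\epsilon)=\frac{\ln\big((1-\epsilon)(L-1)/\epsilon\big)}{1-L\epsilon/(L-1)} .$$

At any fixed gain below it, a polynomially larger additive memory narrows the answer to $L-1$ candidates. For binary tasks, feedback can then be removed altogether. At any fixed gain above it, the ground states of suitably designed memories evaluate arbitrary Boolean circuits with polynomial overhead in size. On an explicit $n$-bit task, the number of memories needed falls from $2^{\Omega(n)}$ to $O(n\log n)$ at the threshold. For binary tasks, the same threshold holds for the continuous-time dynamics started from the additive state. The circuit construction uses very small signals, but a superpolynomial separation remains at inverse-polynomial scales for in-context linear classification.

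## 1 Introduction

Hopfield networks describe recall as descent in an energy landscape [1]. Their dense and modern versions [2, 3] store many more patterns and have softmax attention as an update rule. This link suggests using associative memory to explain how a prompt changes the answer that a language model gives to a fixed query.

Choraria, Gerogiannis, Jayaraman, Mani and Varshney [4] proposed such an explanation. In their architecture, context drives a layer of gates, the gates bias a softmax retrieval layer, and retrieval feeds back into the gates. At equilibrium, the score of a memory is the sum of a query term, a context term and a feedback term. They prove that the equilibrium is unique when the feedback is weak. Their language-model experiments omit the feedback term, which leaves additive steering by a task vector [5, 6].

This leaves a basic question about the architecture. **Does the feedback loop let context do anything that a steering vector cannot, and how strong must it be?** We answer this question with a sharp threshold. Throughout, context and query are clamped, as in the fixed-point theorem of [4], and cost is measured by the number of memories. Our contributions are the following.

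1. **Collapse to Additive Steering.** At a fixed gain below $\kappa_L(\epsilon)$, a polynomially larger memory without feedback produces a shortlist of $L-1$ answers. With $L=2$, this shows that feedback saves at most a polynomial number of memories in the entire uniqueness regime of [4].
2. **Circuit Evaluation at Constant Gain.** At a fixed gain above $\kappa_L(\epsilon)$, designed memories evaluate any Boolean circuit with $L$ possible answers in their ground states. If the gain also exceeds $L$, which is automatic for $L=2$, the dynamics find the answer. The time is polynomial for circuits of logarithmic depth.
3. **Unconditional Separations.** Crossing the threshold saves exponentially many memories for in-context modular counting, and superpolynomially many for in-context linear classification. The lower bounds allow arbitrary encoders and arbitrary real weights.

## 2 Related Work

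**Context in Associative Memory.** Context has been modeled through input-driven plasticity [7] and through gating of neurons and synapses [8]. The closest work is [4], whose Theorem 3.4 gives uniqueness of the equilibrium for gain below $2$. Schimmenti and Ciarchi [9] derive stability and bifurcation criteria for a free energy of the same form. These results describe the equilibria of a given network. Ours concerns the tasks that any network of a given gain can represent efficiently.

**Computation in Symmetric Networks.** Symmetric Hopfield networks are known to be capable of general computation [10, 11]. Those constructions use large weights and many units that saturate independently. Here all memories share one softmax, and the whole feedback operator has norm bounded by a constant, whose optimal value we identify. We borrow from that literature the use of separated scales to make symmetric connections act in one direction. Our multiplication unit adapts the four-neuron product of Lin, Tegmark and Rolnick [12]. The curve $\kappa_L(\epsilon)$ is the mean-field equation of the Curie–Weiss–Potts model [13, 14]. What is new is that it bounds the power of every memory geometry.

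**Limits of Steering Vectors.** Dong et al. [15] identify a rank-one limitation of task vectors and observe failures on bijection tasks. Our lower bounds apply to any softmax readout of additive scores. Such readouts correspond to private-coin communication protocols with postselection [16]. For two answers, our counting bound for additive memories also follows from Forster's theorem [17]. For linear classification we use a theorem of Bun, Mande and Thaler [18]. The passage from gated to additive memories uses sampling in the manner of Maurey's empirical method [19].

## 3 Theory

### 3.1 Construction

#### 3.1.1 Evolution Equations

A **gated memory** stores unit vectors $\zeta^1,\dots,\zeta^N$ with Gram matrix $G$. It has a penalization strength $\alpha\ge0$, a coupling $\lambda>0$ and an inverse temperature $\beta>0$. We assume that the gate operator $A=I+\alpha(G-I)$ is positive definite.

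A context $c$ and a query $q$ supply the inputs $u=Wc$ and $b_\mu=\langle\zeta^\mu,q\rangle$, where $W$ is a weight matrix. The gate-retrieval subsystem of [4] is

$$\tau_s\dot s=u-As+\lambda p,\qquad \tau_r\dot r=b+\lambda s-r,\qquad p=\operatorname{softmax}(\beta r).\tag{1}$$

Set $h=\beta(b+\lambda A^{-1}u)$ and $K=\beta\lambda^2A^{-1}$. The **equilibria** are the probability vectors that satisfy

$$p=\operatorname{softmax}(h+Kp).\tag{2}$$

The **gain** is the spectral norm

$$\|K\|=\beta\lambda^2/\lambda_{\min}(A).$$

The uniqueness condition of [4] is exactly $\|K\|<2$.

Minimizing the energy of (1) over the gates leaves, up to scaling and an additive constant,

$$F(p)=\sum_\mu p_\mu\ln p_\mu-\langle h,p\rangle-\tfrac12\langle p,Kp\rangle .\tag{3}$$

A **ground state** is a global minimizer of $F$ on the probability simplex. The **additive state** is $s=A^{-1}u$, $r=h/\beta$. This is the rest state of (1) when the feedback current $\lambda p$ is switched off.

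#### 3.1.2 Tasks

A **task** is a function $f(x,y)$ on a finite product set, with values in a set of labels. Encoders turn $x$ into a context $c(x)$ and $y$ into a query $q(y)$. Each memory carries one label, and $\Lambda_j$ denotes the set of memories with label $j$.

Call $p$ *correct* for $(x,y)$ if $p(\Lambda_{f(x,y)})\ge1-\epsilon$. A gated memory solves $f$ with error $\epsilon$

- **weakly**, if for every input some equilibrium is correct;
- **in the ground state**, if for every input all ground states are correct;
- **dynamically in time $T$**, if for every input the solution of (1) from the additive state is correct at all times $t\ge T$.

Each of the last two notions implies the first (Appendix A.1). Our lower bounds hold even for weak solutions.

An **additive memory** returns $\operatorname{softmax}(h^{c}(x)+h^{q}(y))$, where $h^c$ and $h^q$ are arbitrary maps into $\mathbb R^N$. This is (2) with the feedback term deleted. Its error is defined in the same way.

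### 3.2 Analysis

For an integer $L\ge2$ and $0<\epsilon<1/L$, define

$$\kappa_L(\epsilon)=\frac{\ln\big((1-\epsilon)(L-1)/\epsilon\big)}{1-L\epsilon/(L-1)} .\tag{4}$$

We first state the threshold for a concrete task. In **modular counting**, the context $x\in\{0,1\}^n$ marks a set of positions and the query is $y\in\{0,1\}^n$. The answer is $\langle x,y\rangle\bmod L$. For $L=2$ this is in-context parity.

**Theorem 3.1 (Sharp Threshold).** *Fix $L\ge2$, $0<\epsilon<1/L$ and $\kappa>0$. Consider gated memories of gain at most $\kappa$ for modular counting with error $\epsilon$.*

***(i) Subcritical.*** *If $\kappa<\kappa_L(\epsilon)$, every weak solution has $2^{\Omega(n)}$ memories.*

***(ii) Supercritical.*** *If $\kappa>\kappa_L(\epsilon)$, there is a ground-state solution with $O(n\log n)$ memories and affine encoders. If also $\kappa>L$, it is a dynamical solution in time $n^{O(1)}$.*

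Since $\kappa_2(\epsilon)>2$, the extra condition in (ii) always holds for binary tasks. The theorem is proved in Appendix B.5. It follows from two results about arbitrary tasks, the first of which removes the feedback loop.

**Theorem 3.2 (Collapse).** *Let $L\ge 2$, $0<\epsilon<1/L$, $0<\kappa<\kappa_L(\epsilon)$ and $\gamma>0$. There is an integer $k=k(L,\epsilon,\kappa,\gamma)$ with the following property.*

*Suppose that a gated memory with $N$ memories and gain at most $\kappa$ weakly solves a task $f$ with error $\epsilon$. The task may have any number of labels. Then there is an additive memory with $N^k$ memories, each carrying a list of at most $L-1$ labels, such that on every input the retrieved list contains $f(x,y)$ with probability at least $1-\gamma$. Its scores are linear in the original vectors $c(x)$ and $q(y)$.*

The proof is in Appendices B.1 and B.2. Its core is an entropy inequality. Below $\kappa_L(\epsilon)$, this inequality prevents one input from supporting $L$ equilibria that are confident in different labels, even approximately. A constant-size sample from $\operatorname{softmax}(h)$ approximately preserves the correct equilibrium, so it determines a shortlist. The possible samples then serve as the new memories.

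**Corollary 3.3.** *Fix $0<\epsilon<1/2$ and $0<\kappa<\kappa_2(\epsilon)$. A family of tasks has weak solutions of polynomial size, gain at most $\kappa$ and error $\epsilon$ if and only if it has additive memories of polynomial size and error $\epsilon/2$. This applies to every $0<\kappa\le2$.*

The second result shows what becomes possible just above the threshold. Circuits have NOT gates, AND and OR gates of fan-in two, and $L$ output gates that indicate the label. Their size includes the inputs.

**Theorem 3.4 (Circuit Evaluation).** *Fix $L\ge2$, $0<\epsilon<1/L$, $\kappa>\kappa_L(\epsilon)$ and $\alpha,\tau_s,\tau_r>0$. Let $f:\{0,1\}^n\times\{0,1\}^n\to\{1,\dots,L\}$ have a circuit of size $S$ and depth $D\ge1$. Then some gated memory with gain at most $\kappa$, affine encoders and*

$$N\le 8S(D+1)+L$$

*memories solves $f$ in the ground state with error $\epsilon$. If also $\kappa>L$, it solves $f$ dynamically in time $O(12^D\ln N)$.*

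The proof is in Appendices B.3 and B.4. Almost all retrieval mass lies on $L$ competing answer memories. The other memories evaluate the circuit with very little mass, and their output breaks the tie among the answers. The circuit therefore needs an arbitrarily small amount of gain beyond what the final competition uses.

These results also give the uniqueness condition of [4] a computational meaning. As $\epsilon\uparrow1/2$, the threshold $\kappa_2(\epsilon)$ decreases to $2$. Hence $2$ is the largest gain at which feedback can be removed at polynomial cost for every fixed error below $1/2$.

## 4 Connection to Transformers

### 4.1 Setup

The transformer experiments of [4] score a token by $\langle\zeta^\mu,q+\lambda\bar c\rangle$. Here $q$ is a zero-shot hidden state, and $\bar c$ is a context vector shared by all queries. This is an additive memory.

Our lower bounds do not restrict the encoders. They continue to hold if $q$ and $\bar c$ come from transformers of any size, or if a projection of $\bar c$ is learned. They require only that the two vectors are computed separately and meet at the readout.

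### 4.2 In-Context Linear Classification

Suppose that the context has already been reduced to a classifier $x\in\{-1,0,1\}^n$. Given a query $y\in\{-1,1\}^n$, the task is to decide whether $\langle x,y\rangle>0$.

**Theorem 4.1.** *Fix $0<\epsilon<1/2$, and consider this task with error $\epsilon$ and gain at most a fixed $\kappa>0$.*

***(i)*** *If $\kappa<\kappa_2(\epsilon)$, every weak solution has $n^{\Omega(\log n)}$ memories.*

***(ii)*** *If $\kappa>\kappa_2(\epsilon)$, then $8n+10$ memories solve the task in the ground state and dynamically in time $O(\log n)$. The scores $h_\mu$ are $O(\log n)$ in absolute value. The couplings and the signal that decides the answer have magnitude at least $n^{-O(1)}$.*

The proof is in Appendix B.6.

**Takeaway.** Even when the task has been inferred perfectly, an additive readout of polynomial size cannot apply every linear classifier with constant confidence. Feedback makes this possible at the gain (4), with inverse-polynomial signals and logarithmic settling time.

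## 5 Discussion

The expressive role of retrieval-gate feedback depends on the single number $\beta\lambda^2/\lambda_{\min}(A)$. Below $\kappa_2(\epsilon)$, gating and additive steering represent the same tasks up to a polynomial change in size. Above it they are exponentially separated. More generally, for $\epsilon<1/L$, the gain needed to let an arbitrary circuit choose among $L$ answers is $\kappa_L(\epsilon)$.

**Limitations and Future Work.** The upper bounds use designed memories and noiseless dynamics, and we make no claim that training finds them. In Theorem 3.4, signals can be as small as $\exp(-O(12^D\ln N))$, and the time bound is polynomial only for logarithmic depth. The exponent in Theorem 3.2 grows as the gain approaches the threshold. The lower bounds do not cover steering vectors that pass through further transformer layers.

We leave open the critical case $\kappa=\kappa_L(\epsilon)$ and errors $\epsilon\ge1/L$ for $L\ge3$. For $L\ge3$ and $\kappa_L(\epsilon)<\kappa\le L$, we prove that ground states evaluate circuits, but not that the dynamics reach them.

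## Appendix A Primer: Energy and the Potts Curve

### A.1 Energy Descent

The energy of (1) is

$$\mathcal E=\tfrac12\langle s,As\rangle-\langle u+\lambda p,s\rangle-\langle b,p\rangle+\beta^{-1}\sum_\mu p_\mu\ln p_\mu .$$

Its minimum over $s$ is $F(p)/\beta$ plus a constant. Minimizers of $F$ lie in the interior of the simplex, where stationarity is (2). So ground states are equilibria.

Along (1),

$$\dot{\mathcal E}=-\tau_s\|\dot s\|_2^2-\tau_r\beta\operatorname{Var}_{\mu\sim p}(\dot r_\mu).$$

Trajectories are bounded because $A\succ0$. By LaSalle's principle, every limit point has $\dot s=0$ and $\dot r$ proportional to the all-ones vector. These two conditions give (2). Hence a trajectory that is eventually correct has a correct equilibrium among the limit points of $p(t)$.

### A.2 The Logarithmic Mean

For $a,b>0$, let

$$\mathrm{LM}(a,b)=\int_0^1a^{z}b^{1-z}\,dz ,$$

which equals $(a-b)/\ln(a/b)$ when $a\ne b$. This function is symmetric, increasing, homogeneous of degree one and concave. It is therefore superadditive. It also satisfies $\sqrt{ab}\le\mathrm{LM}(a,b)\le(a+b)/2$.

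Equation (4) can be written as

$$1/\kappa_L(\epsilon)=\mathrm{LM}\big(1-\epsilon,\ \epsilon/(L-1)\big),\tag{5}$$

which extends $\kappa_L$ to $0<\epsilon<1$.

The function $\kappa_L$ is strictly decreasing on $(0,1/L]$. Indeed, its derivative has the sign of $\kappa_L(\epsilon)\epsilon(1-\epsilon)L/(L-1)-1$. By the geometric-mean bound, this is at most $L\sqrt{\epsilon(1-\epsilon)/(L-1)}-1$, which is negative for $\epsilon<1/L$.

Define the increasing function

$$\Gamma(\Delta)=\frac{1-e^{-\Delta}}{1+(L-1)e^{-\Delta}},\qquad\text{and put}\qquad \Delta(\epsilon)=\ln\frac{(1-\epsilon)(L-1)}{\epsilon}.$$

Direct substitution gives

$$\Gamma(\Delta(\epsilon))=1-\frac{L\epsilon}{L-1}=\frac{\Delta(\epsilon)}{\kappa_L(\epsilon)} .\tag{6}$$

### A.3 The Curie–Weiss–Potts Model

We use the following result ([13]; [14, Theorem 3.1]). The case $L=2$ is the classical Curie–Weiss model.

*Let $\kappa_c=2(L-1)\ln(L-1)/(L-2)$ for $L\ge3$, and $\kappa_c=2$ for $L=2$. For $\kappa_0>\kappa_c$, consider*

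$$P(\pi)=\sum_{j=1}^L\pi_j\ln\pi_j-\tfrac{\kappa_0}{2}\|\pi\|_2^2$$

*on the simplex. Its minimizers have one entry $(1+(L-1)m)/L$ and all other entries $(1-m)/L$, where $m$ is the largest solution of $m=\Gamma(\kappa_0m)$.*

Note that $\kappa_c=\kappa_L(1/L)$. Suppose that $\epsilon<1/L$ and $\kappa_0>\kappa_L(\epsilon)$. Then $\kappa_0>\kappa_c$, and $\kappa_0=\kappa_L(\epsilon_0)$ for some $\epsilon_0<\epsilon$. By (6), $m\ge1-L\epsilon_0/(L-1)$. Thus **every minimizer of $P$ has an entry of at least $1-\epsilon_0>1-\epsilon$.**

## Appendix B Theoretical Proofs

### B.1 Coexistence of Confident States

For strictly positive probability vectors $p,p'$ with difference $\delta=p-p'$, the Jeffreys divergence is

$$J(p,p')=\sum_\mu\delta_\mu\ln\frac{p_\mu}{p'_\mu}=\sum_\mu\frac{\delta_\mu^2}{\mathrm{LM}(p_\mu,p'_\mu)} .$$

On any nonempty index set $\Omega$, the Cauchy–Schwarz inequality gives

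$$\sum_{\mu\in\Omega}\frac{\delta_\mu^2}{\mathrm{LM}(p_\mu,p'_\mu)}\ge\frac{\big(\sum_\Omega|\delta_\mu|\big)^2}{\sum_\Omega\mathrm{LM}(p_\mu,p'_\mu)} .\tag{7}$$

In particular, $J\ge\|\delta\|_1^2$.

For $L=2$, the next lemma also follows from the known minimum of $J$ at fixed total variation [20].

**Lemma B.1.** *Let $0<\epsilon<1/L$, and let $\Lambda_1,\dots,\Lambda_L$ partition a finite set. Let $p^1,\dots,p^L$ be strictly positive probability vectors with $p^j(\Lambda_j)\ge1-\epsilon$. Then for some $i\ne j$,*

$$J(p^i,p^j)\ge\kappa_L(\epsilon)\,\|p^i-p^j\|_2^2 .$$

*Proof.* **Choice of the pair.** Put $\epsilon_j=1-p^j(\Lambda_j)$. Then

$$\sum_{i<j}\big[p^i(\Lambda_j)+p^j(\Lambda_i)\big]=\sum_j\epsilon_j=\sum_{i<j}\frac{\epsilon_i+\epsilon_j}{L-1}.$$

So there is a pair $i\neq j$ for which, with $\bar\epsilon=(\epsilon_i+\epsilon_j)/2$,

$$B:=\tfrac12\big[p^i(\Lambda_j)+p^j(\Lambda_i)\big]\le B_0:=\frac{\bar\epsilon}{L-1}.$$

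Set $a=1-\bar\epsilon$, $M=\bar\epsilon-B$ and $\bar\kappa=\kappa_L(\bar\epsilon)=1/\mathrm{LM}(a,B_0)$. Since $\bar\kappa\ge\kappa_L(\epsilon)$, it suffices to prove the inequality with $\bar\kappa$.

**Splitting the divergence.** Let $\delta=p^i-p^j$ and $\Omega=\Lambda_i\cup\Lambda_j$. Write $d$ and $d'$ for the $\ell_1$ norms of $\delta$ on $\Omega$ and on its complement. Then $d\ge2(a-B)$ and $d'\le2M$.

By symmetry and superadditivity, the sum of $\mathrm{LM}(p^i_\mu,p^j_\mu)$ over $\Omega$ is at most $2\,\mathrm{LM}(a,B)$. By the arithmetic-mean bound, its sum over the complement is at most $M$.

Let $d_+$ and $d_-$ be the masses of the positive and negative parts of $\delta$ on $\Omega$. Since $\delta$ sums to zero, $|d_+-d_-|\le d'$. Therefore

$$\|\delta\|_2^2\le d_+^2+d_-^2+d'^2\le\tfrac12d^2+\tfrac32d'^2 .$$

Applying (7) on $\Omega$ and on its complement gives

$$J-\bar\kappa\|\delta\|_2^2\ \ge\ \frac{d^2}{2}\Big(\frac1{\mathrm{LM}(a,B)}-\bar\kappa\Big)-\frac{d'^2}{M}\Big(\frac32\bar\kappa M-1\Big).\tag{8}$$

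The first term is nonnegative because $B\le B_0$. If $L=2$, the complement is empty and the second term is absent, so the proof is complete.

**The case $L\ge3$.** By homogeneity and $\bar\epsilon\le1/L$,

$$\bar\kappa\bar\epsilon\le\frac1{\mathrm{LM}(L-1,\,1/(L-1))}=\frac{2(L-1)\ln(L-1)}{L(L-2)} .$$

The geometric-mean bound and the inequality $\ln z\le(z+1)/3$ now give

$$\bar\kappa\bar\epsilon\le1,\qquad \bar\kappa B_0\le\frac12,\qquad \bar\kappa(\bar\epsilon-B_0)\le\frac{2\ln(L-1)}{L}\le\frac23 .\tag{9}$$

Put $v=1-B/B_0\in[0,1)$. Since $\ln(a/B_0)=\bar\kappa(a-B_0)$, the first term of (8) is at least

$$2(a-B)\Big[\ln\frac aB-\bar\kappa(a-B)\Big]=2(a-B)\Big[\ln\frac1{1-v}-\bar\kappa B_0v\Big]\ge(a-B)v .$$

Next, $M=(1-v)(\bar\epsilon-B_0)+v\bar\epsilon$, so (9) gives $\frac32\bar\kappa M-1\le v/2$. The term subtracted in (8) is thus at most $2Mv$.

Finally, $\bar\epsilon\le1/3$ implies $a-B\ge2\bar\epsilon-2B=2M$. Hence the right side of (8) is nonnegative. ∎

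### B.2 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Choose $\epsilon'\in(\epsilon,1/L)$ such that $\kappa':=\kappa_L(\epsilon')>\kappa$. Then choose $\eta>0$ and $k$ with

$$2\eta\le\epsilon'-\epsilon,\qquad 2\kappa\eta<(1-\kappa/\kappa')(1-2\epsilon'),\qquad k=\Big\lceil\frac{3e^{2\kappa}}{\gamma\eta^2}\Big\rceil .$$

**The additive memory.** Its memories are the tuples $(\mu_1,\dots,\mu_k)$, with score $h_{\mu_1}+\dots+h_{\mu_k}$. This score is linear in $(c,q)$. The retrieved tuple consists of $k$ independent samples from $p^0=\operatorname{softmax}(h)$.

Let $\nu$ be the empirical distribution of a tuple. For $\pi\in\mathbb R^N$, let $\nu[\pi]$ be the probability vector proportional to $\nu_\mu e^{(K\pi)_\mu}$. Put label $j$ on the list of the tuple if some $\pi$ satisfies

$$\|\nu[\pi]-\pi\|_2\le2\eta\qquad\text{and}\qquad\nu[\pi](\Lambda_j)\ge1-\epsilon' .\tag{10}$$

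This list does not depend on the input $(x,y)$.

**Every list is short.** Suppose that $L$ labels are listed, with witnesses $\pi^1,\dots,\pi^L$. The vectors $p^j=\nu[\pi^j]$ are strictly positive on the support of $\nu$. Extend the $L$ label sets to a partition of this support.

Lemma B.1 gives a pair $i\ne j$ with $J\ge\kappa'\|\delta\|_2^2$, where $\delta=p^i-p^j$. On the support, $\ln(p^i/p^j)$ equals $K(\pi^i-\pi^j)$ plus a constant. Hence

$$J=\langle\delta,K(\pi^i-\pi^j)\rangle\le\kappa\|\delta\|_2\big(\|\delta\|_2+4\eta\big)\le\frac{\kappa}{\kappa'}J+4\kappa\eta\|\delta\|_1 .$$

Since $J\ge\|\delta\|_1^2$, it follows that $(1-\kappa/\kappa')\|\delta\|_1\le4\kappa\eta$. But $\|\delta\|_1\ge2(1-2\epsilon')$, which contradicts the choice of $\eta$.

**The correct label is usually listed.** Fix an input, a correct equilibrium $p$, and $\Lambda=\Lambda_{f(x,y)}$. By (2), the weight $\omega_\mu=p_\mu/p^0_\mu$ is proportional to $e^{(Kp)_\mu}$. Since $\|Kp\|_\infty\le\kappa$, we have $\omega_\mu\le e^{2\kappa}$.

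Let $v_\mu=\omega_\mu\nu_\mu$. The vector $v$ is an average of $k$ independent vectors with mean $p$. Each of $\mathbb E\|v-p\|_2^2$, $\operatorname{Var}\|v\|_1$ and $\operatorname{Var}v(\Lambda)$ is at most

$$\frac1k\sum_\mu p^0_\mu\omega_\mu^2\le\frac{e^{2\kappa}}k .$$

By Chebyshev's inequality, with probability at least $1-\gamma$,

$$\|v-p\|_2\le\eta,\qquad\big|\|v\|_1-1\big|\le\eta,\qquad v(\Lambda)\ge1-\epsilon-\eta .$$

On this event, $\nu[p]=v/\|v\|_1$ is within $\ell_1$ distance $\eta$ of $v$. So $\pi=p$ satisfies (10) for the correct label. ∎

*Proof of Corollary 3.3.* One direction is Theorem 3.2 with $L=2$ and $\gamma=\epsilon/2$, after giving an arbitrary label to each empty list.

Conversely, take an additive memory with error $\epsilon/2$. Use orthonormal memories, $W=I$ and $\beta\lambda^2\le\min\{\kappa,\frac12\ln2\}$. Choose the encoders so that $h$ equals the given additive score. Every equilibrium then satisfies $p_\mu\le2p^0_\mu$, so its error is at most $\epsilon$. ∎

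### B.3 Amplifying a Small Signal

Fix $\kappa_0$ with $\kappa_L(\epsilon)<\kappa_0<\kappa$. If $\kappa>L$, also require $\kappa_0>L$. Set $\beta=1$ and $\lambda=\sqrt{\kappa_0}$. Below, $C$ and the constants in $O(\cdot)$ depend only on $L,\epsilon,\kappa,\alpha,\tau_s,\tau_r$. The value of $C$ may change from line to line.

**Realization.** We will specify a symmetric matrix $E$ with zero diagonal and $\|E\|<\min\{\alpha,1-\kappa_0/\kappa\}$. Then $G=I-E/\alpha$ is positive definite with unit diagonal. It is therefore the Gram matrix of $N$ linearly independent unit vectors in $\mathbb R^N$.

For these memories, $A=I-E$ and the gain is at most $\kappa_0/(1-\|E\|)\le\kappa$. With $W=I$, the maps $c\mapsto\lambda A^{-1}c$ and $q\mapsto b$ are invertible. So any score $h$ that is affine in $(x,y)$ is realized by affine encoders.

**Integral form.** Write $r=h+\phi$. Let $\psi_i$ be the density of a sum of independent exponential variables, one with mean $\tau_r$ and $i+1$ with mean $\tau_s$. Apply variation of constants to (1) from the additive state, and expand $e^{tE/\tau_s}$. This gives

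$$\phi(t)=\kappa_0\sum_{i\ge0}E^i(\psi_i*p)(t),\qquad(\psi*p)(t)=\int_0^t\psi(t')\,p(t-t')\,dt' .\tag{11}$$

At an equilibrium, $\phi=Kp$, so (11) holds with each $\psi_i*p$ replaced by $p$. We refer to this case as $t=\infty$, and treat all equilibria together with the trajectory. In every case, $\|\phi\|_2\le\kappa$.

Memories $1,\dots,L$ will be **answer memories**. Memory $j$ has label $j$, score $h_j=0$ and coordinate vector $e_j$. The other memories are **light**, and their labels are arbitrary.

**Lemma B.2.** *There is a constant $C_0$ with the following property. Fix an input with correct label $j_0$. Suppose that $\rho,w,\sigma>0$, $\sigma'\ge0$ and $T\ge1$ satisfy:*

*(a) $\|E\|\le1/C_0$, $N\rho\le1/C_0$, and $h_\mu\le\ln\rho$ for every light memory.*

*(b) There are orthonormal vectors $o_1,\dots,o_L$, supported on light memories, with $Ee_j=wo_j$ and $Eo_j=we_j$.*

*(c) Put $z_j=\langle o_j,p\rangle$. For each $j\ne j_0$, the difference $z_{j_0}-z_j$ is at least $-\sigma'$ for all $t$, and at least $\sigma$ for $T-1\le t\le\infty$.*

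*(d) $w+\sigma'\le e^{-C_0T}\sigma$.*

*Then every ground state has $p_{j_0}\ge1-\epsilon$. If $\kappa_0>L$, the trajectory has $p_{j_0}\ge1-\epsilon$ at all finite times $t\ge T+C\ln\frac1{w\sigma}$.*

*Proof.* Take $j_0=1$. By (a), the total mass $H$ of the answer memories is at least $1-e^{2\kappa}/C_0$.

**Ground states.** By (b), $Ke_j=\kappa_w(e_j+wo_j)$, where $\kappa_w=\kappa_0/(1-w^2)$. Freeze the light coordinates of a ground state. Its answer coordinates then minimize

$$\sum_{j\le L}\Big[p_j\ln p_j-\frac{\kappa_w}2p_j^2-\kappa_wwz_jp_j\Big]\quad\text{subject to}\quad\sum_{j\le L}p_j=H .$$

We have $z_1>z_j$ for $j\neq1$. Thus $p_1\ge p_j$, since otherwise exchanging these two coordinates would lower the sum.

The vector $\pi=(p_1,\dots,p_L)/H$ minimizes a function that is uniformly within $O(1/C_0)$ of the function $P$ in Appendix A.3. By compactness, $\pi$ is as close as we wish to a minimizer of $P$ when $C_0$ is large. Its largest entry is $\pi_1$, so Appendix A.3 gives $p_1=H\pi_1\ge1-\epsilon$.

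**The correct answer takes the lead.** For $2\le j\le L$, let $\Delta_j=r_1-r_j$. By (11) and (b),

$$\Delta_j=\kappa_0\,\psi_0*(p_1-p_j)+I_j,\qquad I_j=\kappa_0w\,\psi_1*(z_1-z_j)+O(w^2).\tag{12}$$

By (c), $I_j\ge-Cw(w+\sigma')$ at all times. Since $\int_0^1\psi_1>0$, conditions (c) and (d) give $I_j\ge w\sigma/C$ for $t\ge T$.

Let $\chi=\max\{0,-\Delta_2,\dots,-\Delta_L\}$. Then $p_1-p_j\ge-\chi$. As $\psi_0$ is bounded, (12) yields

$$\chi(t)\le C\int_0^t\chi+Cw(w+\sigma').$$

By Grönwall's inequality, $\chi^*:=\max_{[0,T]}\chi\le Ce^{CT}w(w+\sigma')$. For large $C_0$, condition (d) therefore implies

$$I_j(t)-\kappa_0\chi^*\ge w\sigma/C\qquad(t\ge T).\tag{13}$$

If all gaps are nonnegative on $[T,t)$, then (12) and (13) give $\Delta_j(t)\ge w\sigma/C$. By continuity, $\Delta:=\min_j\Delta_j\ge w\sigma/C$ for every $t\ge T$.

**The lead grows.** Assume $\kappa_0>L$. Choose $\epsilon_1<\epsilon$ such that $\kappa_1:=\max\{L,\kappa_L(\epsilon_1)\}<\kappa_0$, and put $\Delta^*=\Delta(\epsilon_1)$ as in Appendix A.2.

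By (5), the function $1/\kappa_L$ is concave, and it equals $1/L$ at $1-1/L$. Hence $\kappa_L\le\kappa_1$ on $[\epsilon_1,1-1/L]$. By (6),

$$\Gamma(\xi)\ge\xi/\kappa_1\qquad(0\le\xi\le\Delta^*).$$

For $t\ge T$ we have

$$p_1\ge\frac{H}{1+(L-1)e^{-\Delta}},\qquad p_1-p_j\ge H\,\Gamma(\Delta).$$

For large $C_0$, there are constants $T_1$ and $\vartheta>1$ such that $\kappa_0(\inf_t H)\int_0^{T_1}\psi_0\ge\vartheta\kappa_1$.

Suppose that $\Delta\ge\xi>0$ on $[t_1,\infty)$, where $t_1\ge T$. Consider (12) at a time $t\ge t_1+T_1$. The last $T_1$ units of time contribute at least $\vartheta\min\{\xi,\Delta^*\}$. The remaining terms have a nonnegative sum by (13). So $\Delta\ge\vartheta\min\{\xi,\Delta^*\}$ on $[t_1+T_1,\infty)$.

After $O(\ln\frac1{w\sigma})$ repetitions, $\Delta\ge\Delta^*$ permanently. Then $p_1\ge H(1-\epsilon_1)\ge1-\epsilon$, provided $C_0$ is large. ∎

### B.4 Proof of Theorem 3.4

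**Multiplication units.** A *unit* consists of four light memories indexed by $(a,a')\in\{\pm1\}^2$. It supports three orthonormal vectors. The two *ports* have entries $a/2$ and $a'/2$, and the *output* $o$ has entries $aa'/2$.

Let $Z=\sum_\mu e^{r_\mu}$. Suppose that the four logits of a unit are $\ln m+aU+a'V+O(\eta)$, where $|U|,|V|,\eta\le1$. Summing over the four signs gives

$$\langle o,p\rangle=\frac mZ\big(2\sinh U\sinh V+O(\eta)\big).\tag{14}$$

**Normal form of the circuit.** Compute each gate together with its negation by De Morgan's laws, and copy values from one layer to the next. This gives a monotone circuit with layers $0,\dots,D$ and at most $2S$ nodes per layer. Layer $0$ consists of the input literals, and layer $D$ contains the $L$ outputs.

Assign one unit to each node. Then $N\le8S(D+1)+L$. Give each port in layer $\ell\ge1$ one or two *sources* in layer $\ell-1$:

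- For $g'\wedge g''$, the first port has source $g'$ and the second has source $g''$.
- For $g'\vee g''$, both ports have sources $g'$ and $g''$.
- For a copy of $g'$, both ports have source $g'$.

A node is true exactly when both of its ports have a true source.

**Parameters.** Let $R\ge2$ be a large constant. The constants $C$ below do not depend on it. Set

$$R_\ell=R^{3^\ell},\qquad\theta=(NR_D)^{-4},\qquad\rho=\theta^2,$$

$$\xi_0=\rho,\qquad m_\ell=\rho\xi_\ell^2,\qquad\sigma_\ell=m_\ell\xi_\ell^2,\qquad\xi_{\ell+1}=\rho\sigma_\ell,\qquad w=\xi_{D+1}.$$

In layer $\ell$, port inputs will have scale $\xi_\ell$, masses will have scale $m_\ell$, and outputs will have scale $\sigma_\ell$.

Write $o_g$ for the output vector of node $g$, and $o_j$ for that of the $j$-th circuit output. Define

$$E=\rho\sum_{\text{ports }\iota}\ \sum_{g\text{ source of }\iota}\big(o_g\iota^\top+\iota o_g^\top\big)+w\sum_{j=1}^L\big(o_je_j^\top+e_jo_j^\top\big).$$

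Each term joins vectors with disjoint supports, so $E$ has zero diagonal. The ports, outputs and answer vectors form an orthonormal system. In this system $E$ is a weighted adjacency matrix with weights at most $\rho$, so $\|E\|\le N\rho$.

Give every memory in layer $\ell$ the score $\ln m_\ell$. In layer $0$, add $(a+a')\rho$ times the $0/1$ value of the literal. Then $h$ is affine in $(x,y)$. For large $R$, conditions (a) and (b) of Lemma B.2 hold.

**Lemma B.3.** *For a node $g$ in layer $\ell$, let $\hat z_g=\langle o_g,p\rangle/\sigma_\ell$. If $R$ is large enough, then for all $0\le t\le\infty$:*

- *$-\theta R_\ell\le\hat z_g\le R_\ell$;*
- *$\hat z_g\le\theta R_\ell$ if $g$ is false;*
- *$\hat z_g\ge1/R_\ell$ if $g$ is true and $t\ge\ell$.*

*Proof.* Since $\|\phi\|_2\le\kappa$, we have $1/C\le Z\le C$. Every memory in layer $\ell$ thus has mass at most $Cm_\ell$.

Consider the graph of $E$ on the orthonormal system. Each nontrivial component is either a pair $\{o_j,e_j\}$, or a bipartite graph between outputs of one layer and ports of the next. So in (11), layer $\ell$ receives contributions only from layers $\ell-1$, $\ell$ and $\ell+1$. Here the answer memories count as layer $D+1$.

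The light memories of layers $\ell$ and $\ell+1$ contribute $O(Nm_\ell)$ to each logit in layer $\ell$. When $\ell=D$, the answer memories contribute $O(w)$, and $w\le m_D$. The contribution of layer $\ell-1$ is a linear combination of port vectors.

The logits of $g$ are therefore $\ln m_\ell+aU+a'V+O(Nm_\ell)$ for some $U$ and $V$. Provided that $|U|,|V|\le1$, equation (14) and $N\rho\le\theta$ give

$$\hat z_g=\frac{2}{Z}\cdot\frac{\sinh U}{\xi_\ell}\cdot\frac{\sinh V}{\xi_\ell}+O(\theta).\tag{15}$$

In layer $0$, both $U$ and $V$ equal $\xi_0$ times the value of the literal. So the lemma holds there for large $R$.

Now let $\ell\ge1$, assume the lemma for layer $\ell-1$, and write $R'=R_{\ell-1}$. Only odd powers of $E$ carry outputs of layer $\ell-1$ to ports of layer $\ell$. The vector of those outputs has norm at most $NR'\sigma_{\ell-1}$. Separating the first power from the others in (11) gives

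$$\frac U{\xi_\ell}=\frac{\kappa_0}2\sum_{g'}\psi_1*\hat z_{g'}+O(N^4\rho^2R'),$$

where $g'$ runs over the sources of the first port. Note that $N^4\rho^2\le\theta$ and $\theta R'^2\le R^{-2}$. The induction hypothesis therefore implies:

- $-C\theta R'\le U/\xi_\ell\le CR'$ always;
- $U/\xi_\ell\le C\theta R'$ if the port has no true source;
- $U/\xi_\ell\ge1/(CR')$ if it has a true source and $t\ge\ell$.

The last statement uses $\int_0^1\psi_1>0$. The same bounds hold for $V$ and the second port.

In particular, $|U|,|V|\le1$, so replacing them by their hyperbolic sines multiplies them by factors in $[1,2]$. Equation (15) now gives the three assertions with $CR'^2$ in place of $R_\ell$. Finally, $CR'^2\le R'^3=R_\ell$ when $R\ge C$. ∎

**Conclusion.** Exactly one circuit output is true. By Lemma B.3, condition (c) of Lemma B.2 holds with

$$T=D+1,\qquad\sigma=\frac{\sigma_D}{2R_D},\qquad\sigma'=2\theta R_D\sigma_D .$$

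Moreover, $(w+\sigma')/\sigma\le6\theta R_D^2\le6R^{-2(D+1)}$. So condition (d) holds for large $R$.

The recursion $\xi_{\ell+1}=\rho^2\xi_\ell^4$ gives

$$\ln\frac1{w\sigma}=O\Big(4^D\ln\frac1\rho\Big)=O(12^D\ln N).$$

Lemma B.2 now proves both assertions of the theorem. ∎

### B.5 Proof of Theorem 3.1

We first show that a small additive memory cannot reliably exclude even one residue.

**Lemma B.4.** *Consider an additive memory with $M$ memories, where memory $\mu$ names a residue $j(\mu)$ modulo $L$. Suppose that for all $x,y\in\{0,1\}^n$, the retrieved residue equals $\langle x,y\rangle\bmod L$ with probability at most $1/(2L)$. Then*

$$M\ge\frac1{2L}\Big(\cos\frac\pi{2L}\Big)^{-n}.$$

*Proof.* Write $e^{h_\mu}=a_\mu(x)b_\mu(y)$ with positive factors, and let $Z=\sum_\mu a_\mu b_\mu$. Expectations below are uniform.

Rescaling the rows and columns of $Z$ does not change any retrieval probability. By Sinkhorn's theorem [21], a strictly positive square matrix can be rescaled to be doubly stochastic. We may thus assume that $\mathbb E_xZ=\mathbb E_yZ=1$.

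Then $a_\mu(x)\,\mathbb Eb_\mu\le1$ and $b_\mu(y)\,\mathbb Ea_\mu\le1$ for all $x$ and $y$. Consequently,

$$\mathbb Ea_\mu^2\cdot\mathbb Eb_\mu^2\le\frac{\mathbb Ea_\mu}{\mathbb Eb_\mu}\cdot\frac{\mathbb Eb_\mu}{\mathbb Ea_\mu}=1 .$$

Let $\omega\ne1$ be an $L$-th root of unity. The matrix $(\omega^{\langle x,y\rangle})$ is the $n$-th tensor power of $\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$. The squared norm of this $2\times2$ matrix is $2+|1+\omega|\le4\cos^2\frac\pi{2L}$. Hence

$$\big|\mathbb E\,a_\mu b_\mu\,\omega^{\langle x,y\rangle}\big|\le\cos^n\frac\pi{2L}.$$

Expand the indicator of $\langle x,y\rangle\equiv j(\mu)$ in roots of unity. Since $\mathbb EZ=1$, we obtain

$$\frac1{2L}\ge\sum_\mu\mathbb E\Big[a_\mu b_\mu\mathbf 1\{\langle x,y\rangle\equiv j(\mu)\}\Big]\ge\frac1L-M\cos^n\frac\pi{2L}.\qquad∎$$

*Proof of Theorem 3.1.* For (i), apply Theorem 3.2 with $\gamma=1/(2L)$. Let each of the $N^k$ memories name a residue that is missing from its list. Lemma B.4 gives $N^k\ge\frac1{2L}(\cos\frac\pi{2L})^{-n}$, and $k$ does not depend on $n$.

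For (ii), a balanced tree of adders modulo $L$ computes the task in size $O(n)$ and depth $O(\log n)$. Apply Theorem 3.4. ∎

### B.6 Proof of Theorem 4.1

Use label $1$ when $\langle x,y\rangle>0$ and label $2$ otherwise.

**Lower bound.** Bun, Mande and Thaler [18, Theorem 1.1 and Corollary 1.2] bound the sign-rank of an intersection of two majorities. In our notation, their result gives the following.

*Consider a real matrix with rows $(x,x')$ and columns $(y,y')$. If it is positive when both $\langle x,y\rangle>0$ and $\langle x',y'\rangle>0$, and negative otherwise, then its rank is $n^{\Omega(\log n)}$.*

Their convention for ties is absorbed by one extra fixed coordinate.

Theorem 3.2 turns a weak solution into an additive memory with $N^k$ memories and error $1/4$. Let $Z(x,y)$ be its partition function, and let $Z_1(x,y)$ be the part that comes from label $1$. Both matrices have rank at most $N^k$. The matrix

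$$Z_1(x,y)Z_1(x',y')-\tfrac12Z(x,y)Z(x',y')$$

has the required signs, because $(3/4)^2>1/2>1/4$. Its rank is at most $2N^{2k}$. Hence $N\ge n^{\Omega(\log n)}$.

**Upper bound.** Put $x_0=-1/2$ and $y_0=1$, and let $Q=\sum_{i=0}^nx_iy_i$. Then $|Q|\ge1/2$, and the sign of $Q$ determines the label.

Use the setting of Appendix B.3 with $L=2$ and two banks of $n+1$ units, so that $N=8n+10$. Let $\rho=1/(C_1N^2)$ for a large constant $C_1$, and let $w=\rho^6$. Give unit $i$ the scores

$$3\ln\rho+\rho(\pm ax_i+a'y_i),$$

with the plus sign in bank $1$ and the minus sign in bank $2$. Let $o_j$ be the normalized sum of the output vectors of bank $j$, and set

$$E=w\sum_{j=1}^2\big(o_je_j^\top+e_jo_j^\top\big).$$

By (11), $\phi=O(N\rho^3)$ on every light memory. Summing (14) over each bank gives, for all $0\le t\le\infty$,

$$z_1-z_2=\frac{\rho^5}{Z\sqrt{n+1}}\big(4Q+O(N^2\rho)\big).$$

For large $C_1$, Lemma B.2 applies with $T=1$, $\sigma'=0$ and $\sigma=\rho^5/(C\sqrt N)$. Both $w$ and $\sigma$ are at least $n^{-O(1)}$, so the settling time is $O(\log n)$. ∎
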